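# Which Perturbation Models Generalize from One Example? A Classification by Factor Type

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which Markov random fields can be made to generalize from one large example by adding weak noise before MAP inference. We treat every set of real-valued factors of bounded arity and range on a finite label set, in the worst case over factor graphs of a given degree. The input enters locally through the unary scores, and the noise is additive and independent of the input.

There are exactly two nontrivial cases in which arbitrarily weak noise suffices. If each variable occurs in at most two factors, and the factors have an exchange property of matchings, then independent Gumbel noise works. If the factors are supermodular, as in graph cuts, then one tied random bias works. Both cases give PAC-Bayes bounds of order $1/\sqrt{mn}$ for $m$ examples of $n$ weakly dependent variables. In every other nontrivial case, every sufficiently weak perturbation leaves a generalization gap of order $1/\sqrt m$, even on independent data.

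## 1 Introduction

A perturbation model predicts by adding noise to the scores of a structured model and solving the resulting optimization problem [22, 23]. London, Huang, Taskar and Getoor [19] observed that such a model is a Gibbs classifier, and proved a PAC-Bayes bound that improves with the size of each example. Their bound requires *collective stability*: changing one input must change the whole prediction by a bounded amount. They could verify this only for strongly convex inference with bounded, tied weights. Perturbation models typically use linear objectives and unbounded, untied noise. London et al. left these cases open, and asked what is gained or lost by tying the noise.

Later work has not settled the question. The bounds of Hazan et al. [12] and Ghoshal and Honorio [11] apply to perturbation models, but they converge only as the number of examples grows. The bounds of London et al. [17] and Boll and Schnörr [2] can converge on one example, but they need the loss, or a margin surrogate for it, to be stable.

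We give a complete answer in terms of the factors from which a model is built. Independent noise works at every strength exactly when a change of label cannot *branch* as it propagates. A tied bias works at every strength exactly when the factors are supermodular under some order of the labels. When both conditions fail, no weak input-independent perturbation works, however it is correlated. In that case, every randomized decoder that nearly maximizes the score is also as unstable as possible, up to a constant factor. To our knowledge, this is the first such classification. Its two positive cases generalize matching and graph cuts, the two discrete examples named in [19].

The closest work lies outside learning theory. For maximum-weight matching with random weights, correlation decay is known on tori [15], and for exponential weights on locally tree-like or subcubic graphs [16]. Behnezhad [1] uses random perturbations in the analysis of stochastic matching. Yoshida and Zhang [25] bound the sensitivity of Gibbs distributions on matchings, and note that the set of matched vertices has sensitivity at most two. Fleming and Yoshida [10] derive polynomial sensitivity lower bounds for particular problems from PCP constructions. Our two structural conditions have counterparts in the complexity theory of constraint satisfaction [8, 13, 14]. We credit specific techniques where we use them.

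## 2 Preliminaries

An example is $\mathbf Z=\{(X_i,Y_i)\}_{i=1}^n$, with labels in $\mathcal Y=\{0,\dots,q-1\}$ and $q\ge2$. A *factor* is a real-valued function of at most $k$ labels whose maximum and minimum differ by at most $B$. Fix a set $\Gamma$ of factors, possibly infinite, and an integer $d\ge2$.

A *$(\Gamma,d)$-network* is a list of factors $f_u\in\Gamma$, each applied to a tuple $\mathbf y_u$ of distinct variables, such that every variable occurs in at most $d$ factors. Given unary tables $\theta_i:\mathcal Y\to\mathbb R$, its score is

$$S_\theta(\mathbf y)=\sum_{i=1}^n\theta_i(y_i)+\sum_u f_u(\mathbf y_u).\tag{1}$$

A *hypothesis* $h$ is a network together with a map $\mathbf x\mapsto\theta(\mathbf x)$. It is *$r$-local* if changing one input changes at most $r$ tables. The pairwise model of [19] has this form with $r=1$.

A *perturbation* is a random function $\xi:\mathcal Y^n\to\mathbb R$, independent of the data. The prediction $\hat{\mathbf y}$ maximizes $S_\theta+\xi$, with ties broken lexicographically. The *size* of $\xi$ is $\frac1n\mathbb E[\max\xi-\min\xi]$, which bounds the expected loss of score per variable. Two perturbations of strength $\sigma>0$ are central:

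- *Independent noise* is $\xi(\mathbf y)=\sigma\sum_i\gamma_i(y_i)$, with i.i.d. standard Gumbel variables $\gamma_i(a)$.
- A *tied bias* is $\xi(\mathbf y)=t\sum_i y_i$, with one variable $t$ uniform on $[-\sigma,\sigma]$.

For fixed $q$, both have size $O(\sigma)$.

Let $L(h,\hat{\mathbf Z})$ be the Hamming loss per variable, averaged over $\xi$ and over a sample $\hat{\mathbf Z}$ of $m$ i.i.d. examples. Let $\overline L(h)$ be its expectation. For a posterior $\hat{\mathbb H}$, both quantities are also averaged over $h\sim\hat{\mathbb H}$.

### 2.1 Collective Stability

A *decoder* for a network is any random map $\theta\mapsto\hat{\mathbf y}(\theta)$. Every perturbation defines one.

**Definition 1.** A decoder has *expected collective stability* $\beta$ if

$$\mathbb E\,\mathrm{dist}_{\rm H}\big(\hat{\mathbf y}(\theta),\hat{\mathbf y}(\theta')\big)\le\beta$$

whenever $\theta$ and $\theta'$ differ in one table.

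### 2.2 Statistical Tools

We use the dependency matrix $\mathbf\Theta_n^\pi$ of [18, 19]. Its norm $\|\mathbf\Theta_n^\pi\|_\infty$ measures dependence within an example, and equals 1 when the $Z_i$ are independent.

**Lemma 1** (from London et al. [19]). *Suppose every hypothesis is $r$-local and is decoded with expected collective stability $\beta$. Fix a prior $\mathbb H$, an ordering $\pi$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior satisfies*

$$\overline L(\hat{\mathbb H})\le L(\hat{\mathbb H},\hat{\mathbf Z})+\|\mathbf\Theta_n^\pi\|_\infty(1+r\beta)\sqrt{\frac{2\,\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+2\ln\frac2\delta}{mn}}.\tag{2}$$

*Proof.* Theorem 1 of [19] gives this bound with $M+\lambda\beta_0$ in place of $1+r\beta$. Here $M$ bounds the effect of the true label on the loss, the loss is $\lambda$-Lipschitz in the prediction in $\ell_1$, and one input moves the prediction by at most $\beta_0$ in $\ell_1$. Apply it to the vector of marginal distributions of $\hat{\mathbf y}$, with the expected Hamming loss. Then $M=1$, $\lambda=1/2$ and $\beta_0=2r\beta$. ∎

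The perturbation contributes nothing to the KL term. Our lower bounds concern a single fixed hypothesis, for which that term can be zero.

**Definition 2.** A class of perturbations *fails* on $(\Gamma,d)$ if there are constants $c,r,W>0$ with the following property. For infinitely many $n$, there are an $r$-local hypothesis $h$ with unary scores in $[-W,W]$ and a distribution with independent $Z_1,\dots,Z_n$ such that, for every perturbation in the class and every $m\ge1$,

$$\mathbb P\Big\{\overline L(h)-L(h,\hat{\mathbf Z})\ge c/\sqrt m\Big\}\ge c.\tag{3}$$

### 2.3 Two Properties of Factors

**Definition 3.** A function of several labels *branches* if unary terms can be added to it so that it has exactly two maximizers, and these differ in at least three coordinates. The pair $(\Gamma,2)$ branches if some factor in $\Gamma$ does. For $d\ge3$, the pair $(\Gamma,d)$ branches unless every factor is a sum of unary terms.

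The last convention reflects that a variable shared by three factors can pass a change to all three. For binary labels, the functions that do not branch are the valuated delta-matroids of Cheung et al. [6].

**Definition 4.** The set $\Gamma$ is *orderable* if the labels can be renumbered so that every factor is supermodular:

$$f(\mathbf y\wedge\mathbf y')+f(\mathbf y\vee\mathbf y')\ge f(\mathbf y)+f(\mathbf y').$$

It suffices to check this when $\mathbf y$ and $\mathbf y'$ differ in two coordinates [24].

## 3 PAC-Bayes Bounds

We first give the two sufficient conditions. Neither requires strong convexity or a bound on the unary scores. Proofs are in the appendices.

**Theorem 1.** *Suppose no factor of $\Gamma$ branches. On every $(\Gamma,2)$-network, independent noise of any strength $\sigma>0$ has expected collective stability*

$$\beta=2k\,q^{2k+2}e^{16kB/\sigma}.$$

*Hence Equation 2 holds for $r$-local hypotheses with this $\beta$.*

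**Theorem 2.** *Suppose $\Gamma$ is orderable, and number the labels accordingly. On every $(\Gamma,d)$-network, a tied bias of any strength $\sigma>0$ has expected collective stability*

$$\beta=1+dB/\sigma.$$

*Hence Equation 2 holds for $r$-local hypotheses with this $\beta$.*

Theorem 1 rests on two facts. Without branching, the set of labels affected by a change has at most two ends, however large it is. With independent noise, the expected size of that set is at most a constant times its expected number of ends. Theorem 2 is a short application of standard ideas from parametric minimum cuts [5, 24].

The next theorem shows that each condition is necessary for its perturbation, and that there is no third case.

**Theorem 3.** *For every $\Gamma$ and $d\ge2$, there are $\varepsilon,c>0$ such that the following hold.*

*(a) If $(\Gamma,d)$ branches, then independent noise fails at each strength $\sigma\le\varepsilon$.*

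*(b) If $\Gamma$ is not orderable, then a tied bias fails at each strength $\sigma\le\varepsilon$, under every numbering of the labels.*

*(c) If $(\Gamma,d)$ branches and $\Gamma$ is not orderable, then the class of all perturbations of size at most $\varepsilon$ fails.*

*(d) Under the assumptions of (c), there are arbitrarily large networks on which every decoder satisfying $\mathbb E\,S_\theta(\hat{\mathbf y}(\theta))\ge\max S_\theta-\varepsilon n$ for all $\theta$ has $\beta\ge cn$.*

**Corollary 1.** *Exactly one of the following holds for $(\Gamma,d)$.*

1. *It does not branch, or $\Gamma$ is orderable. Then perturbations of arbitrarily small size give Equation 2, with $\beta$ independent of $n$.*
2. *It branches and $\Gamma$ is not orderable. Then all perturbations of sufficiently small size fail.*

The corollary follows because sums of unary terms are supermodular. In particular, no set of factors has a dependence on $n$ intermediate between $1/\sqrt{mn}$ and $1/\sqrt m$ in this weak-noise regime.

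## 4 Application to Perturbation Methods

**Graph cuts.** Attractive Ising models are orderable, as are factors $-\phi(y_i-y_j)$ with $\phi$ convex. They branch when $d\ge3$, unless they are sums of unary terms. Thus the usual independent Gumbel perturbation can fail to generalize from one example. Adding one shared random bias repairs this, since Theorem 2 holds for every value of the other noise.

**Matchings.** Let the variables be edge indicators, with a factor $\phi(|\mathbf y_u|)$ at each vertex, so that $d=2$. Suppose that whenever $j'\ge j+3$, some point $(l,\phi(l))$ with $j<l<j'$ lies on or above the chord from $j$ to $j'$. Then the factor does not branch.

To see this, take two maximizers at distance at least three. If they are not nested, exchanging one element of each gives a third maximizer. If they are nested, a uniformly random set of size $l$ between them has at least the maximum score in expectation, which again gives a third.

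This covers every concave $\phi$, including finite penalties for violating matching or capacity constraints. It also covers soft parity checks. Theorem 1 applies on all graphs of bounded degree.

**Potts models.** The factor $\mathbf 1\{y_i=y_j\}$ is not orderable when $q\ge3$. For $a<b<c$, supermodularity fails at $(a,b)$ and $(b,a)$ for the repulsive factor, and at $(a,c)$ and $(b,b)$ for the attractive one. For $d\ge3$, Theorem 3(c) therefore rules out every weak perturbation. This includes the full Gumbel perturbation, which has one variable per labeling and samples the Gibbs distribution exactly at low temperature.

| Model | Independent noise | Tied bias | Some weak perturbation |
|---|---|---|---|
| Attractive Ising, $d\ge3$ | fails | works | works |
| Soft matching, $d=2$ | works | fails | works |
| Repulsive Ising, or Potts with $q\ge3$; $d\ge3$ | fails | fails | fails |

The classification has limits. It excludes infinite penalties, and it does not address the cost of inference. The lower bounds in (a), (c) and (d) use expanders or codes, so better guarantees may hold on particular graphs, such as grids. Part (c) does not cover noise that depends on the input. Part (d) does cover such noise, but rules out only stability in the sense of Definition 1.

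## A Proof of Theorem 1

Three operations preserve the property of not branching:

- Adding unary terms, by definition.
- Restricting arguments to subsets of labels, since large unary penalties enforce the restriction.
- Adding functions of disjoint variables, since the set of maximizers is then a product.

We need a fourth operation. Its unweighted analogue is the composition of delta-matroids [3].

**Lemma 2.** *If a function $f$ of binary arguments does not branch, then neither does*

$$g(\mathbf x)=\max\{f(\mathbf x,0,0),f(\mathbf x,1,1)\}.$$

*Proof.* Absorb the unary terms into $f$, and suppose $g$ has exactly two maximizers, $\mathbf x$ and $\mathbf x'$. If both attain $\max g$ with the same final pair $(a,a)$, then they are the only maximizers of $f(\cdot,a,a)$. Their distance is then at most two.

Otherwise we may assume that $\mathbf x$ uniquely maximizes $f(\cdot,0,0)$ and $\mathbf x'$ uniquely maximizes $f(\cdot,1,1)$. Small generic unary terms preserve this and give $f(\cdot,0,1)$ a unique maximizer $\mathbf x''$. A unary term on the last argument makes $(\mathbf x,0)$ and $(\mathbf x'',1)$ the only maximizers of $f(\cdot,0,\cdot)$. Hence $\mathrm{dist}_{\rm H}(\mathbf x,\mathbf x'')\le1$. The same argument for $f(\cdot,\cdot,1)$ gives $\mathrm{dist}_{\rm H}(\mathbf x'',\mathbf x')\le1$. ∎

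Given two labelings, call a factor *touched* if they differ on at least one of its arguments. Call it an *end* if they differ on exactly one.

**Lemma 3.** *Suppose no factor of $\Gamma$ branches, and a $(\Gamma,2)$-network with arbitrary unary scores has exactly two maximizers. Then there are at most two ends.*

*Proof.* Let the maximizers $\mathbf y,\mathbf y'$ differ on the set $\Delta$. The case $|\Delta|=1$ is immediate, so assume $|\Delta|\ge2$. Restrict each variable $i$ to $\{y_i,y_i'\}$. The ends become unary terms. Call the other touched factors *inner*.

Every variable in $\Delta$ belongs to an inner factor. Otherwise, exchanging its labels between $\mathbf y$ and $\mathbf y'$ would give two more maximizers. Since $d=2$, distinct ends therefore have distinct variables in $\Delta$, each belonging to exactly one inner factor.

Form the sum of the inner factors on disjoint copies of their variables, and add the unary terms. Apply Lemma 2 to each variable that has two copies. The result is a function of the variables with one copy, and it does not branch. If there are any such variables, this function has exactly two maximizers, which differ on all of them. So there are at most two such variables, and at most two ends. ∎

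Fix a variable $i_0$. Let $\mathbf y^a$ maximize the perturbed score subject to $y_{i_0}=a$. It is almost surely unique and does not depend on $\theta_{i_0}$. The next lemma is a local modification argument in the spirit of [4].

**Lemma 4.** *Let $\kappa=q^{2k}e^{16kB/\sigma}$. For the pair $\mathbf y^a,\mathbf y^b$ in a $(\Gamma,2)$-network, every factor $u$ not containing $i_0$ satisfies*

$$\mathbb P\{u\text{ is touched}\}\le\kappa\,\mathbb P\{u\text{ is an end}\}.$$

*Proof.* Let $U$ be the set of arguments of $u$, and condition on all noise outside $U$. Divide all scores by $\sigma$, and put $R=2B/\sigma$. For $i\in U$, write $g_i(l)=\theta_i(l)/\sigma+\gamma_i(l)$. Then $\mathbf y^a_U$ and $\mathbf y^b_U$ maximize, respectively,

$$A(\mathbf z)+\sum_{i\in U}g_i(z_i)\qquad\text{and}\qquad A'(\mathbf z)+\sum_{i\in U}g_i(z_i).$$

The functions $A,A'$ come from maximizing over the remaining variables. They are fixed by the conditioning, and each changes by at most $R$ when one coordinate changes.

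*Gumbel estimates.* Let $p_i(l)\propto e^{\theta_i(l)/\sigma}$ be a probability vector. The Gumbel-max identity gives

$$\mathbb P\{g_i(l)\ge g_i(j)+s_j\ \text{for all }j\ne l\}=\frac{p_i(l)}{p_i(l)+\sum_{j\ne l}e^{s_j}p_i(j)}.\tag{4}$$

If all $|s_j|\le R$, this is within a factor $e^R$ of $p_i(l)$.

Now differentiate (4) in $s_{l'}$. On the event that the remaining inequalities hold, $g_i(l)-g_i(l')$ has the sub-probability density

$$\frac{e^{s_{l'}}p_i(l)p_i(l')}{\big(p_i(l)+\sum_{j\ne l}e^{s_j}p_i(j)\big)^2}\tag{5}$$

at $s_{l'}$. If all $|s_j|\le R$, this is within a factor $e^{3R}$ of $p_i(l)p_i(l')$.

For $\mathbf z\ne\mathbf z'$, define

$$P(\mathbf z,\mathbf z')=\mathbb P\{\mathbf y^a_U=\mathbf z,\ \mathbf y^b_U=\mathbf z'\},\qquad w(\mathbf z,\mathbf z')=\prod_{i\in U}\ \prod_{l\in\{z_i,z_i'\}}p_i(l),$$

$$D(\mathbf z,\mathbf z')=[A'(\mathbf z')-A'(\mathbf z)]-[A(\mathbf z')-A(\mathbf z)].$$

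*Upper bound.* Suppose $\mathbf z,\mathbf z'$ differ in $j$ coordinates. The event defining $P(\mathbf z,\mathbf z')$ implies that

- $g_i(z_i)\ge g_i(l)-R$ for all $i\in U$ and all labels $l$;
- $|g_i(z_i)-g_i(z_i')|\le R$ at each differing coordinate;
- the sum of these $j$ differences lies in $[A(\mathbf z')-A(\mathbf z),\,A'(\mathbf z')-A'(\mathbf z)]$.

Integrate one difference over an interval of length $D_+$, and the others over $[-R,R]$. Independence and (4)–(5) give

$$P(\mathbf z,\mathbf z')\le e^{3Rk}(2R)^{j-1}\,w(\mathbf z,\mathbf z')\,D(\mathbf z,\mathbf z')_+.\tag{6}$$

*Lower bound.* Suppose $\mathbf z,\mathbf z'$ differ only at $i$. Require that at every other coordinate the common label leads all others by more than $R$. Require also that $z_i$ leads every label outside $\{z_i,z_i'\}$ by more than $R$. Both maximizers must then lie in $\{\mathbf z,\mathbf z'\}$.

They equal $\mathbf z$ and $\mathbf z'$, respectively, when

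$$A(\mathbf z')-A(\mathbf z)<g_i(z_i)-g_i(z_i')<A'(\mathbf z')-A'(\mathbf z).$$

This interval lies in $[-R,R]$, so

$$P(\mathbf z,\mathbf z')\ge e^{-3Rk}\,w(\mathbf z,\mathbf z')\,D(\mathbf z,\mathbf z')_+.\tag{7}$$

*Comparison.* Join an arbitrary pair by a path $\mathbf z=\mathbf z^0,\dots,\mathbf z^j=\mathbf z'$ that changes each differing coordinate once. The quantity $D$ is additive along the path. Each step uses a subset of the labels of the pair, so $w(\mathbf z^{s-1},\mathbf z^s)\ge w(\mathbf z,\mathbf z')$. Using $(2R)^{j-1}\le e^{2Rk}$, we obtain

$$P(\mathbf z,\mathbf z')\le e^{8Rk}\sum_{s=1}^jP(\mathbf z^{s-1},\mathbf z^s)\le e^{8Rk}\,\mathbb P\{u\text{ is an end}\}.$$

Sum over the at most $q^{2k}$ pairs and remove the conditioning. ∎

We now prove Theorem 1. Let $a\ne b$. A suitable table at $i_0$ makes $\mathbf y^a$ and $\mathbf y^b$ the only maximizers of the perturbed score. By Lemma 3, they have at most two ends. At most two factors contain $i_0$, so Lemma 4 bounds the expected number of touched factors by $2+2\kappa$. Unless $i_0$ is the only differing variable, every differing variable lies in a touched factor. Hence

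$$\mathbb E\,\mathrm{dist}_{\rm H}(\mathbf y^a,\mathbf y^b)\le4k\kappa.$$

For every value of $\theta_{i_0}$, the prediction is one of the $\mathbf y^a$. Summing over the $\binom q2$ pairs of labels completes the proof. ∎

## B Proof of Theorem 2

Fix $i_0$. Let $F_a(t)$ be the maximum perturbed score subject to $y_{i_0}=a$, omitting the unary score and bias of $i_0$. This function is convex and piecewise linear in $t$.

By supermodularity, its maximizers form a lattice. If there are several, the largest and smallest have different label sums, so $t$ is a breakpoint. Thus, for all but finitely many $t$, there is a unique maximizer $\mathbf y^a$, and $F_a'(t)=\sum_{i\ne i_0}y_i^a$.

For $a<b$, supermodularity and uniqueness give $\mathbf y^a\wedge\mathbf y^b=\mathbf y^a$. Every prediction therefore lies between $\mathbf y^0$ and $\mathbf y^{q-1}$, whatever $\theta_{i_0}$ is. Two such predictions differ in at most $1+F_{q-1}'(t)-F_0'(t)$ coordinates.

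Since $i_0$ occurs in at most $d$ factors, $|F_{q-1}-F_0|\le dB$. Averaging over $t\in[-\sigma,\sigma]$ gives $\beta\le1+dB/\sigma$. ∎

## C Proof of Theorem 3

Constants in this appendix do not depend on $n$ or $m$.

To prove failure, it suffices to bound the variance of the loss on one example below by a constant. Indeed, let $T=m(\overline L-L)$. Then $\mathbb ET=0$, $\mathbb ET^2=\Theta(m)$ and $\mathbb ET^4\le3m^2$. Hölder's inequality gives $\mathbb ET_+=\Omega(\sqrt m)$, and the Paley–Zygmund inequality gives (3).

### C.1 Gadgets

A *gadget* is a network with unary scores and some distinguished variables, called *terminals*, each occurring in exactly one factor. We normalize its maximum score to zero. We join gadgets by identifying two terminals and adding their tables, which respects the degree bound.

A *switch* is an ordered pair $v=(a,b)$ of distinct labels. Its reverse is $\bar v=(b,a)$. We use three kinds of gadget.

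- A *wire* from $(a,b)$ to $(a',b')$ has two terminals and exactly two maximizers, with terminal labels $(a,a')$ and $(b,b')$.
- A *fork* for $(a,b)$ has three terminals and exactly two maximizers, with terminal labels $(a,a,a)$ and $(b,b,b)$.
- An *exclusion* for $(a,b)$ has two terminals, and its maximizers realize exactly the pairs $(a,a)$, $(a,b)$ and $(b,a)$.

Write $v\sim v'$ if there is a wire from $v$ to $v'$. Call $v$ *live* if $v\sim v'$ for some $v'$. Joining wires shows that $\sim$ is an equivalence relation on live switches. It is preserved by reversing both switches.

**Lemma 5.** *If $(\Gamma,d)$ branches, then some live switch has a fork. If $\Gamma$ is not orderable, then live switches exist, and each live switch $v$ satisfies $v\sim\bar v$ and has an exclusion.*

Without a degree bound, the second statement is essentially known [13, 14]. We give a direct proof that respects the bound.

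*Proof.* For a two-terminal gadget, let $M(l,l')$ be its best score with terminal labels $l,l'$. We claim that

$$M(a,a')+M(b,b')>M(a,b')+M(b,a')\quad\Longrightarrow\quad(a,b)\sim(a',b').\tag{8}$$

First perturb the unary scores slightly, so that each entry of $M$ is attained uniquely. Then add terminal scores that make $M(a,a')=M(b,b')$ and $M(a,b')=M(b,a')$. Penalizing all other terminal labels gives a wire. This applies in particular to one factor whose other arguments are fixed by large unary scores.

*Forks.* Suppose $d=2$, and take a branching factor with its two maximizers. Three differing coordinates give three switches. These are equivalent, since the factor itself is a wire between any two of them. Attaching wires to these coordinates produces a fork.

Suppose $d\ge3$. Some factor has a nonzero mixed difference, so (8) gives a live switch $v$. Three wires from $v$ to $v$ that share their first terminal form a fork.

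*There are at most two equivalence classes.* For a wire from $v$ to $v_0=(a_0,b_0)$, define

$$\psi(l)=M(l,b_0)-M(l,a_0).$$

This function increases strictly along $v$. By (8), every switch along which it increases strictly is equivalent to $v_0$.

Any two nonconstant functions on $\mathcal Y$ separate a common pair of labels. To see this, take a pair separated by the first. If the second agrees on that pair, take a third label where it has another value, and pair it with whichever of the two the first function separates it from. It follows that every live switch is equivalent to $v_0$ or to $\bar v_0$.

*Orderability.* If no switch is live, all mixed differences vanish and $\Gamma$ is orderable. Suppose instead that $v_0$ is live and $v_0\not\sim\bar v_0$. Choose a wire from each $v\sim v_0$ to $v_0$, and let $\Psi$ be the sum of the resulting functions $\psi$.

No summand decreases along a switch $v\sim v_0$, since that would give $\bar v\sim v_0$. At least one summand increases. Order the labels by $\Psi$, breaking ties arbitrarily. The upward live switches are then exactly those equivalent to $v_0$. By (8), a violation of supermodularity would make an upward switch equivalent to a downward one. So $\Gamma$ is orderable.

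Consequently, if $\Gamma$ is not orderable, every live $(a,b)$ has a wire to $(b,a)$. For this wire, $M(a,b)+M(b,a)>M(a,a)+M(b,b)$. Add terminal scores so that $M(a,a)=M(a,b)=M(b,a)$, and penalize the other labels. The result is an exclusion. ∎

*Proof of part (b).* Join an even number of copies of a wire from $(a,b)$ to $(b,a)$, head to tail, into a ring. The ring has exactly two maximizers, which differ at every terminal.

Split the bias of each terminal equally between its two wires, and group the wires into consecutive pairs. The two maximizers of a pair receive the same bias, because each uses both states of the wire once. For small $\sigma$, they remain the only maximizers of the pair. So the ring keeps exactly its two maximizers.

Let one input be a fair bit that adds $\pm1$ to the score of $b$ at one terminal. This bit selects the prediction. Taking one of the two maximizers as the true labeling gives a loss of constant variance. ∎

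From now on, fix a switch $(a,b)$ with a fork, and also an exclusion when one exists. Call a gadget *broken* by a labeling if its score is below zero. Each broken gadget loses at least some constant $\eta>0$.

Our networks have $N$ distinguished *readout* variables, with $N\le n\le CN$. For a readout $v$, put $z_v(\mathbf y)=\mathbf 1\{y_v=b\}$. Let $\tau(\mathbf y)$ be the fraction of readouts with labels outside $\{a,b\}$.

**Lemma 6.** *Assume a fork and an exclusion exist. Fix a family of constraint scopes on $N$ bits, with each scope of size at most $K$ and each bit in at most $K$ scopes. There is a network with $N$ readouts and at most $CN$ variables with the following property. Every satisfiable choice of constraints on these scopes is encoded by unary scores, bounded by $C$, such that:*

1. *every satisfying assignment equals $\mathbf z(\mathbf y)$ for some maximizer $\mathbf y$;*
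2. *$\max S-S(\mathbf y)\ge c\max\{\mathrm{viol}(\mathbf z(\mathbf y)),\,N\tau(\mathbf y)\}$, where $\mathrm{viol}$ counts violated constraints;*
3. *changing the constraint on a scope of size $j$ changes at most $2^j$ tables.*

*The constants $C,c>0$ depend only on the gadgets and $K$.*

*Proof.* We use a conflict graph, as in [9]. Each bit and each scope has a *group* of nodes, one for each of its assignments. Two nodes are adjacent if they disagree on some bit. This graph has bounded degree. A node has weight zero if it violates the constraint on its scope, and weight one otherwise.

Represent each node by a path of forks, with one terminal for each incident edge and one marked terminal. Represent each edge by an exclusion. A node is *active* if its marked terminal has label $b$. Give it a reward of $\eta/4$ times its weight when active. The readout for bit $i$ is the marked terminal of the node $(i,1)$.

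Let a labeling break $j$ gadgets. Call a node *sound* if none of its forks or incident exclusions is broken. At most $2j$ nodes are unsound, and the sound active nodes form an independent set $I$. Let $g$ be the number of groups, and let $g'$ count those with no weight-one node in $I$. Then

$$S(\mathbf y)\le-\eta j+\tfrac\eta4(g-g'+2j)=\tfrac\eta4(g-g'-2j).$$

Every satisfying assignment gives a labeling of score $\eta g/4$, which proves the first claim.

A constraint can be violated only if its group or one of its bits' groups is counted by $g'$, or if one of its bits has an unsound node $(i,1)$. Hence $\mathrm{viol}\le K(g'+2j)$. Also $N\tau\le j$. This proves the second claim. The third holds because the constraints affect only the rewards. ∎

### C.2 Two Competing Labelings

Parts (a) and (c) share one argument. Each readout has an input $(s_v,x_v)$ of two bits, and all these bits are independent. The $x_v$ are Bernoulli$(p)$. The $s_v$ are all equal to one in part (a), and are fair bits in part (c). The true label of readout $v$ is $b$ if $s_v=1$, and $a$ otherwise. Other variables have trivial inputs and independent uniform true labels.

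Put $\chi_v(\mathbf y)=\mathbf 1\{z_v(\mathbf y)=s_v\}$ and $\rho=\frac1N\sum_v\chi_v$. Suppose we have a base score $S^0$, with bounded unary tables depending locally on $\mathbf s$, and labelings $\mathbf y^\pm$ such that

$$S^0(\mathbf y^\pm)=0,\quad\rho(\mathbf y^+)=1,\quad\rho(\mathbf y^-)=0,\quad S^0\le-c_0N\max\{\min(\rho,1-\rho),\,2\tau\}.\tag{9}$$

Our hypothesis has the score

$$S=S^0+\lambda\sum_v(2x_v-1)\chi_v,\qquad\lambda=c_0/10.$$

For a realization of the perturbation, let $\omega=\max\xi-\min\xi$, and define

$$F^+=\max_{\mathbf y}\big[S+\xi-c_0N(0.9-\rho)_+\big],\qquad F^-=\max_{\mathbf y}\big[S+\xi-c_0N(\rho-0.1)_+\big].$$

Put $G=F^+-F^-$. We write $\mathbb E_p$ for expectation over the inputs only.

By (9), $S\le S(\mathbf y^+)-0.9c_0N(1-\rho)$ when $\rho\ge\frac12$, and $S\le S(\mathbf y^-)-0.9c_0N\rho$ when $\rho\le\frac12$. Also $|S(\mathbf y^+)-S(\mathbf y^-)|\le0.1c_0N$. Thus $F^\pm=S(\mathbf y^\pm)$ when $\xi=0$, and in general

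$$\Big|G-\lambda\sum_v(2x_v-1)\Big|\le\omega.\tag{10}$$

If $\omega<0.09c_0N$, the same inequalities show that, for every input:

- maximizers defining $F^+$ have $\rho>0.9$, and those defining $F^-$ have $\rho<0.1$;
- the prediction has $\rho\notin[0.1,0.9]$, and it has $\tau<0.1$ because $S^0(\hat{\mathbf y})\ge-\lambda N-\omega$;
- the prediction has $\rho>0.9$ if $G>0$, and $\rho<0.1$ if $G<0$.

For the last point, a prediction with $\rho<0.1$ gives $F^-=\max(S+\xi)\ge F^+$, and the other case is symmetric.

**Lemma 7.** *Suppose there are $p_0\in[0.45,0.55]$ and a constant $C_1$ such that, with probability at least $0.9$ over $\xi$,*

$$\omega<0.09c_0N\quad\text{and}\quad|\mathbb E_{p_0}G|\le C_1\sqrt N.\tag{11}$$

*Then, for large $N$ and $p=p_0$, the loss on one example has variance bounded below by a positive constant.*

*Proof.* Fix $\xi$ satisfying (11), and let $p\in[0.4,0.6]$. Changing $x_v$ from 0 to 1 raises $F^+$ by at least $2\lambda\chi_v$, evaluated at the maximizer for $x_v=0$. Maximizers for $F^+$ have $\sum_v(1-\chi_v)\le0.1N$. Therefore

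$$\frac{\mathrm d}{\mathrm dp}\mathbb E_pF^+\ge2\lambda\sum_v\mathbb E_p[\chi_v\mid x_v=0]\ge2\lambda\Big(N-\frac{0.1N}{0.4}\Big)=1.5\lambda N.$$

Using the maximizers for $F^-$ at $x_v=1$, we similarly get $\frac{\mathrm d}{\mathrm dp}\mathbb E_pF^-\le0.5\lambda N$. So $\mathbb E_pG$ has slope at least $\lambda N$.

One input changes $G$ by at most a constant, regardless of $\xi$. The Efron–Stein inequality gives $\mathrm{Var}_p\,G=O(N)$. Put $p_\pm=p_0\pm u/\sqrt N$ for a large constant $u$. By Chebyshev's inequality, $\pm G>0$ with probability at least $0.99$ under $p_\pm$.

Let $\alpha$ be the fraction of correctly labeled readouts, averaged over $\xi$. Before averaging, this fraction lies between $\rho-\tau$ and $\rho$. Hence $\mathbb E_{p_+}\alpha>0.7$ and $\mathbb E_{p_-}\alpha<0.3$.

The likelihood ratio of $p_\pm$ to $p_0$ has second moment

$$\Big(1+\frac{u^2}{Np_0(1-p_0)}\Big)^N\le e^{5u^2}.$$

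By Cauchy–Schwarz, $0.4\le2e^{5u^2/2}\sqrt{\mathrm{Var}_{p_0}\alpha}$.

Finally, the expected loss given the inputs is a constant minus $(N/n)\alpha$. Its variance is bounded below, and so is that of the loss. ∎

Both applications use a family of 3-regular graphs with edge expansion at least a constant $h_0>0$. We choose $\varepsilon$ so that $\mathbb E\omega\le0.004c_0N$. By Markov's inequality, the first condition in (11) then holds with probability at least $0.95$.

*Proof of part (a).* Place a fork at each vertex of an expander and join terminals along the edges. The $N$ edge variables are the readouts.

For a labeling, let $V_a$ and $V_b$ be the sets of unbroken forks in the two states, and let $j$ forks be broken. No edge joins $V_a$ to $V_b$, so $3j\ge h_0\min(|V_a|,|V_b|)$. At most $3(|V_b|+j)$ readouts have label $b$. At most $3(|V_a|+j)$ have another label, and at most $3j$ lie outside $\{a,b\}$. Since $S^0\le-\eta j$, condition (9) holds for some $c_0>0$.

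By (10), $\mathbb E_\xi\mathbb E_pG$ is negative at $p=0.45$ and positive at $p=0.55$. Let $p_0$ be a zero in between. The quantity $\mathbb E_{p_0}G$ is $2\sigma$-Lipschitz in each Gumbel variable, so its variance over $\xi$ is $O(N)$ by Efron–Stein. Chebyshev's inequality gives the second condition in (11) with probability at least $0.95$. Lemma 7 applies. ∎

*Proof of part (c).* We hide the two competing labelings from the perturbation by a random change of signs, as in the Mattis model [20]. On an expander with $N$ vertices, impose the constraints

$$z_v\oplus z_{v'}=s_v\oplus s_{v'}\qquad\text{for every edge }vv'.$$

Their solutions are $\mathbf s$ and its complement. Any assignment violates at least $h_0N\min(\rho,1-\rho)$ of them. Lemma 6 gives a base score that satisfies (9) after subtracting its maximum.

Take $p_0=1/2$, and complement every $s_v$ and $x_v$. This preserves the input distribution and the constraints. It changes $S$ only by an amount independent of $\mathbf y$, and it replaces $\rho$ by $1-\rho$. It therefore replaces $G$ by $-G$.

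So $\mathbb E_{1/2}G=0$ for every realization of $\xi$, and Lemma 7 applies. Neither the hypothesis nor the data distribution depends on the perturbation. ∎

### C.3 Arbitrary Decoders

*Proof of part (d).* We use the locally testable codes of Dinur et al. [7] and Panteleev and Kalachev [21]. For some constants $K,c_1>0$ and infinitely many $N$, there is a binary linear code of length $N$ with these properties:

- Its dimension and minimum distance are at least $c_1N$.
- It is defined by constraints on at most $K$ bits, with each bit in at most $K$ constraints.
- A word at distance $j$ from the code violates at least $c_1j$ constraints.

Choose an information set $I$, so that $|I|\ge c_1N$ and every $\mu\in\{0,1\}^I$ extends to a codeword. Add the constraints $z_i=\mu_i$ for $i\in I$, and apply Lemma 6. Let $\mathbf z(\mu)$ be the decoder's readout, and let $\mathbf w(\mu)$ be a nearest codeword.

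The accuracy assumption gives $\mathbb E\,\mathrm{viol}(\mathbf z(\mu))=O(\varepsilon N)$. Hence

$$\mathbb E\,\mathrm{dist}_{\rm H}(\mathbf z(\mu),\mathbf w(\mu))=O(\varepsilon N),\qquad\mathbb E\,\big|\{i\in I:w_i(\mu)\ne\mu_i\}\big|=O(\varepsilon N).$$

Draw $\mu$ and $i\in I$ uniformly, and obtain $\mu'$ by flipping bit $i$. For small $\varepsilon$, with probability at least $1/2$, both readouts are within $c_1N/4$ of their codewords, and both codewords agree with their messages at $i$.

On this event the codewords are distinct, so the readouts differ in at least $c_1N/2$ places. The instances for $\mu$ and $\mu'$ differ in at most two unary tables. Therefore $2\beta\ge c_1N/4$, and $\beta=\Omega(n)$. ∎
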